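# A Short Proof of the Local-Search Theorem for Geometric Hitting Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimum hitting set problem for a finite set of points and a finite family of either half-spaces in $\mathbb R^3$ or $r$-admissible regions in the plane. Mustafa and Ray showed that, for $0<\epsilon\le1$, local search with swaps of size $O(\epsilon^{-2})$ gives a $(1+\epsilon)$-approximation. We give a short proof of their theorem, including the construction of planar supports for regions, which the original proof imports. Apart from elementary convexity and plane topology, the only result we use without proof is the Lipton–Tarjan separator theorem.

**Keywords** Hitting sets · Local search · Planar supports · Non-piercing regions · Separators

## 1 Introduction

A *range space* $\mathcal R=(P,\mathcal D)$ consists of a finite set $P$ of points and a finite family $\mathcal D$ of *ranges*, each containing a point of $P$. A subset of $P$ that meets every range is a *hitting set*, and OPT denotes the least size of one. Computing OPT is NP-hard even when the ranges are disks in the plane. For disks and related objects, the $\epsilon$-net method of Brönnimann and Goodrich [2] gives constant-factor approximations.

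Mustafa and Ray [8] obtained approximation schemes by local search, a method that Chan and Har-Peled [3] applied independently to packing problems. The proof in [8] has three ingredients. The first is an inequality for locally expanding bipartite planar graphs, derived from Frederickson's refinement [4] of the separator theorem. The second is a bipartite planar graph for half-spaces, built by a case analysis on colored triangles and an argument with Radon partitions. The third is a theorem of Pyrga and Ray [9]: for $r$-admissible regions there is a *planar support*, that is, a planar graph on the points in which every region induces a connected subgraph.

The third ingredient has since been generalized. Raman and Ray [10] constructed planar supports for non-piercing regions, and Raman and Singh [11] gave a graph-theoretic proof that extends to surfaces. The latter is the work closest to ours. It starts from the dual graph of the arrangement and repeatedly *bypasses* a vertex, replacing it by a cycle of new vertices with suitable chords. One must show that the chords exist, that a global property called cross-freeness survives each step, and that the process ends although it creates vertices.

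### 1.1 Our Contributions

**The Theorem** A *$k$-level local search* starts with any hitting set. As long as it can, it replaces at most $k$ of its points by fewer points of $P$, keeping a hitting set. Its output is called *$k$-locally optimal*. We reprove the main theorem of [8].

**Theorem 1.1** (Mustafa and Ray) *Let $(P,\mathcal D)$ be a range space whose ranges are half-spaces in $\mathbb R^3$ or form an $r$-admissible family of regions in $\mathbb R^2$. For $0<\epsilon\le1$, a $(104/\epsilon)^2$-level local search returns a hitting set of size at most $(1+\epsilon)\,\mathrm{OPT}$.*

The constant does not depend on $r$, and the points need not be in general position. An upper bound on $\epsilon$ is implicit in [8], since a level below 1 permits no swap. For $\epsilon>1$ one uses the level for $\epsilon=1$. With $n$ points and $m$ ranges there are at most $n$ swaps, each found by exhaustive search, so the running time is $mn^{O(\epsilon^{-2})}$.

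**The Simplifications** We replace each of the three ingredients.

- *Counting.* We use one induction on the number of points needed to replace a part of the local optimum. This removes the bipartite graph, its expansion property, the reduction to disjoint solutions, and Frederickson's theorem. The recurrence is of the kind familiar from recursive separation [4].

- *Regions.* We take from Raman and Singh the idea of replacing a vertex by chords, and a Jordan curve argument [11, Theorem 18]. However, we keep the regions fixed and draw the graph inside them. No cross-freeness has to be maintained, and each step lowers the number of vertices. The lemma that supplies the chords is also known [11]. It rests there on a search through a sequence of chords [11, Lemma 25], and a closely related statement is proved by a case analysis in [1, Lemma 9]. We find the chord by one lexicographic choice.

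- *Half-spaces.* As in [8], we view the convex hull from a special point. We then insert the interior points one at a time, always taking a point nearest to a face. No colors or Radon partitions are needed. The special point appears only in the analysis, whereas in [8] it is put into the solution beforehand.

**Organization** Section 2 contains the whole proof of Theorem 1.1. Section 3 lists two questions.

## 2 Analysis of Local Search for Hitting Geometric Sets

We first prove the approximation bound under an abstract condition, and then verify the condition for the two kinds of ranges. The empty graph and the empty set count as connected.

**Support Condition** A range space $(P,\mathcal D)$ satisfies the support condition if, for every non-empty $Q\subseteq P$, there are a point $o\in Q$ and a planar graph $G$ on $Q$ such that $D\cap Q$ induces a connected subgraph for every range $D$ with $o\notin D$.

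For disks, for instance, a Delaunay triangulation of $Q$ works with any $o$. The exceptional point is needed only for half-spaces.

**Theorem 2.1** *Suppose that $(P,\mathcal D)$ satisfies the support condition, and let $B$ be a $k$-locally optimal hitting set, where $k\ge3$. Then $\mathrm{OPT}\ge(1-52/\sqrt k)\,|B|$.*

For $S\subseteq B$, say that $T\subseteq P$ *replaces* $S$ if $(B\setminus S)\cup T$ is a hitting set. Let $\tau(S)$ be the least size of such a $T$. Then
$$\tau(S)\le|S|,\qquad \tau(S)=|S|\ \text{ if }|S|\le k,\qquad \tau(B)=\mathrm{OPT}.$$
The theorem will follow from a splitting property of $\tau$.

**Lemma 2.2** *Under the assumptions of Theorem 2.1, every $S\subseteq B$ of size $s\ge2$ has a partition into sets $S_1,S_2$, each of size at most $2s/3$, such that*
$$\tau(S_1)+\tau(S_2)\le\tau(S)+10\sqrt s .$$

We use the separator theorem in its original, weighted form.

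**Theorem 2.3** (Lipton and Tarjan [6]) *Let the $n$ vertices of a planar graph have non-negative weights with sum at most 1. The vertices can be partitioned into sets $Q_1,Q_2,C$ so that no edge joins $Q_1$ to $Q_2$, each $Q_i$ has weight at most $2/3$, and $|C|\le\sqrt{8n}$.*

*Proof of Lemma 2.2* Let $T$ be a smallest set replacing $S$, and put $Q=S\cup T$, so that $|Q|\le2s$. Take $G$ and $o$ from the support condition. Apply Theorem 2.3 to $G$, with weight $1/s$ on each point of $S$ and weight 0 elsewhere. The set $X=C\cup\{o\}$ has size at most $4\sqrt s+1\le5\sqrt s$.

Start with $S_i=S\cap Q_i$, and add the points of $S\cap C$ one at a time to the currently smaller part. A part that receives a point then has size at most $\lceil s/2\rceil\le2s/3$. Thus both parts end with size at most $2s/3$.

We claim that $(T\cap Q_i)\cup X$ replaces $S_i$. Let $D$ be a range that misses both $B\setminus S_i$ and $X$. Since $D$ meets $B$, it meets $S_i\setminus C\subseteq Q_i$. The set $D\cap Q$ is connected in $G$ and avoids $C$, so it lies entirely in $Q_i$. Also $D$ misses $B\setminus S$, so it meets $T$. Hence it meets $T\cap Q_i$, as claimed.

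Summing over $i=1,2$ gives $\tau(S_1)+\tau(S_2)\le|T|+2|X|$. $\square$

*Proof of Theorem 2.1* If $|B|\le k$, then $\mathrm{OPT}=\tau(B)=|B|$. Otherwise put $\delta=52/\sqrt k$. It suffices to prove that every $S\subseteq B$ of size $s\ge k/3$ satisfies
$$\tau(S)\ge(1-\delta)s+30\sqrt s .$$
We use induction on $s$. If $s\le k$, the inequality holds because $\tau(S)=s$ and $\delta s\ge52\sqrt{s/3}\ge30\sqrt s$.

If $s>k$, split $S$ by Lemma 2.2. The sizes $s_1,s_2$ of the parts lie between $s/3$ and $2s/3$, so the induction hypothesis applies to both. By concavity, $\sqrt{s_1}+\sqrt{s_2}\ge\sqrt{s/3}+\sqrt{2s/3}\ge\frac43\sqrt s$. Therefore
$$\tau(S)\ge(1-\delta)s+30\left(\sqrt{s_1}+\sqrt{s_2}\right)-10\sqrt s\ge(1-\delta)s+30\sqrt s.\qquad\square$$

For $k=(104/\epsilon)^2$ and $0<\epsilon\le1$, Theorem 2.1 gives $|B|\le\mathrm{OPT}/(1-\epsilon/2)\le(1+\epsilon)\,\mathrm{OPT}$. It remains to verify the support condition.

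**Supports for an $r$-admissible Family of Regions** We use the following definition, which includes the families considered in [8].

**Definition 2.1** A finite family of plane regions, each bounded by a Jordan curve, is *$r$-admissible* if any two of the curves have at most $r$ common points and $D\setminus E$ is connected for all regions $D,E$.

We begin with the lemma on chords. Two sets $A,A'$ of points on a circle *alternate* if there are four points in cyclic order, the first and third in $A\setminus A'$ and the second and fourth in $A'\setminus A$. Families without alternating pairs are known as ABAB-free [1].

**Lemma 2.4** *Let $V$ be a finite set of points on a circle, and let $\mathcal F$ be a family of subsets of $V$, no two of which alternate. There is a graph on $V$, drawn with non-crossing chords, in which every member of $\mathcal F$ induces a connected subgraph.*

*Proof* We use induction on $|V|$. If every member is an *interval*, meaning a set of cyclically consecutive points, join consecutive points.

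Otherwise, number the points $1,\dots,d$ around the circle so that some non-interval member misses 1. Among the non-interval members, let $A$ have the lexicographically smallest 0–1 indicator vector. Then $1\notin A$. As $A$ is not an interval, it has elements $a$ and $c\ge a+2$ with no element of $A$ between them. The chord $ac$ has the point $a+1$ on one side and the point 1 on the other.

We claim that a member $A'$ with points strictly on both sides of this chord contains $a$ or $c$. Suppose it contains neither. Then $A'$ is not an interval, and it has a point $b$ with $a<b<c$, so $b\notin A$. Every $x<a$ in $A'$ belongs to $A$, since otherwise $x,a,b,c$ would be an alternation. As $a\in A\setminus A'$, the vector of $A'$ is lexicographically smaller than that of $A$, a contradiction.

Apply induction to the restrictions of $\mathcal F$ to the two smaller sets $\{a,\dots,c\}$ and $\{c,\dots,d,1,\dots,a\}$. The union of the two graphs has no crossings. Each member of $\mathcal F$ either lies in one of the two sets or, by the claim, is the union of two connected sets that share $a$ or $c$. $\square$

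The support is most easily constructed for open regions.

**Theorem 2.5** *Let $\mathcal D$ be a finite family of connected open sets in the plane such that $D\setminus E$ is path-connected for all $D,E\in\mathcal D$. For every finite $Q\subset\mathbb R^2$ there is a planar graph on $Q$ in which each $D\cap Q$ induces a connected subgraph.*

*Proof* Consider finite plane graphs with polygonal edges whose vertex set contains $Q$. Parallel edges are allowed, loops are not, and an edge includes its endpoints. Call such a graph *good* if, for every $D\in\mathcal D$, any two points of $D\cap Q$ are joined by a path of the graph that is drawn inside $D$.

Good graphs exist. For each $D$, join the points of $D\cap Q$ by polygonal paths in $D$. The union of all these paths with $Q$ consists of finitely many segments and points, and becomes a plane graph after subdivision.

Take a good graph with the fewest vertices. It suffices to show that its vertex set is $Q$. Suppose that it has a vertex $v\notin Q$. Let $e_1,\dots,e_d$ be the edges at $v$, and let $u_i$ be the other end of $e_i$. Choose a small closed disk centered at $v$ that lies in every region containing $v$ and meets the drawing only in $v$ and $d$ radii $vx_i\subset e_i$. For $D\in\mathcal D$, put
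$$A_D=\{x_i:\ \text{the whole edge }e_i\text{ lies in }D\}.$$

**Claim 2.6** *No two of the sets $A_D$ alternate.*

*Proof* Otherwise there are regions $D,E$ and edges $e,f,e',f'$, in this cyclic order at $v$, such that $e,e'$ are contained in $D$ but not in $E$, and $f,f'$ are contained in $E$ but not in $D$. In particular $v\in D\cap E$.

Follow each of $e,e'$ from $v$ to its first point outside $E$. Join these two points, if distinct, by a simple arc in $D\setminus E$. This gives a Jordan curve $J\subset D$. In the same way, $f,f'$ and an arc in $E\setminus D$ give a Jordan curve $J'\subset E$.

Apart from $v$, the points of $J$ in $E$ are interior points of $e$ or $e'$, and the points of $J'$ in $D$ are interior points of $f$ or $f'$. Hence $J\cap J'=\{v\}$. But the two curves cross at $v$, which contradicts the Jordan curve theorem. $\square$

Erase $v$ and the radii, and draw in the disk the chords that Lemma 2.4 gives for the sets $A_D$. Then contract the rest of each $e_i$ onto $u_i$: extend the chords ending at $x_i$ side by side, in a narrow strip along $e_i$, until they reach $u_i$. Each chord $x_ix_j$ becomes an edge from $u_i$ to $u_j$, and no crossings arise. Since the regions are open, the strips can be so narrow that this edge lies in every region containing both $e_i$ and $e_j$. Discard any loops.

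The new graph is good. Indeed, suppose that a path in $D$ between points of $Q$ passed through $v$ along $e_i$ and $e_j$. Then $x_i,x_j\in A_D$, so they are joined by a path of chords with all its vertices in $A_D$. These chords have become a walk from $u_i$ to $u_j$ inside $D$, and the rest of the path is unchanged. The new graph has one vertex fewer, a contradiction. $\square$

Now let $\mathcal D$ be $r$-admissible. Its boundary curves form a finite plane graph, so after a homeomorphism of the plane we may assume that they are polygons [7, Chap. 10]. Connected differences are then path-connected. If the regions are taken to be open, Theorem 2.5 applies as it stands.

If they are closed, points of $Q$ on boundaries require a small adjustment. Around each $q\in Q$ take a small open disk $\Delta_q$, so that the closed disks are disjoint and meet the boundary curves only in radii. Put
$$D^*=\operatorname{int}D\ \cup\bigcup_{q\in D\cap Q}\Delta_q .$$
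This set is open and connected, and $D^*\cap Q=D\cap Q$.

To see that $D^*\setminus E^*$ is path-connected, let $W=(\operatorname{int}D)\setminus E$. This set is path-connected, since paths in $D\setminus E$ can be pushed off the boundary of $D$. Every point of $D^*\setminus E^*$ can be moved into $W$ without leaving $D^*\setminus E^*$, either within a disk $\Delta_q$ or by stepping off the boundary of $E$. A path in $W$ between two resulting points avoids the centers of the disks added to $E$. Pushing it radially out of those disks keeps it in $W$ and puts it in $D^*\setminus E^*$.

Theorem 2.5, applied to the sets $D^*$, now gives the support condition with any choice of $o$.

**Supports for Half-Spaces in $\mathbb R^3$** Let $Q\subseteq P$. If $|Q|\le3$, take the complete graph. Otherwise, shift the bounding planes slightly off $Q$, and then perturb $Q$ so that no four points are coplanar. This can be done without changing which points lie in which ranges. Let $o$ be any vertex of the convex hull of $Q$.

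We build a plane triangulation $G$ on a growing subset of $Q$, and call the other points of $Q$ *waiting*. We maintain two properties:

(a) Every half-space that avoids $o$ induces a connected subgraph of $G$.

(b) Every waiting point lies in a tetrahedron $oabc$, where $abc$ is a face of $G$ not incident to $o$.

Start with the graph of the convex hull. For any linear function, each vertex has an increasing edge path to the face on which the function is largest. That face is a vertex, an edge or a triangle, so (a) holds. Property (b) holds because the ray from $o$ through an interior point leaves the hull through a facet not incident to $o$.

While some point is waiting, take a tetrahedron $oabc$ as in (b) that contains one. Among its waiting points, let $p$ be one nearest to the plane $abc$. Insert $p$ as a vertex in the face $abc$ of $G$, and join it to $a$, $b$ and $c$.

The complement of a half-space is convex, so a half-space that contains $p$ but not $o$ contains one of $a,b,c$. Hence (a) is preserved. The tetrahedron $oabc$ is the union of $pabc$, $opab$, $opbc$ and $opca$. Every point of $pabc$ other than $p$ is nearer than $p$ to the plane $abc$, so none is waiting. The other three tetrahedra correspond to the three new faces. Hence (b) is preserved.

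When no point is waiting, (a) is the support condition. This completes the proof of Theorem 1.1. $\square$

## 3 Future Work

The order $\epsilon^{-2}$ of the swap size cannot be improved, even for disks [5], and we have not tried to optimize the constant. Two questions about Theorem 2.5 remain. First, Raman and Ray [10] also construct supports whose vertices are the regions, and we do not know whether our argument extends to these. Second, removing a vertex may increase the number of edges, and we have proved no polynomial bound on the time needed to build the support in this way. This does not affect Theorem 1.1, since local search never builds the support.
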